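\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\bg}{{\boldsymbol{\gamma}}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\clip}[1]{\overline{#1}}

\begin{document}

\begin{frontmatter}

\title{Learning Rates for Anisotropic Gaussian SVMs via a Gaussian Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the almost optimal learning rates of Hang and Steinwart for least squares SVMs with anisotropic Gaussian kernels and targets in anisotropic Besov spaces. We bound the sample error by taking an exponential moment inequality for a single function and integrating it over the hypothesis space. Neither covering numbers nor empirical process theory are needed. The proof retains the exponential confidence bound and lowers the logarithmic factor in the rate from $(\log n)^{d+1}$ to $(\log n)^{d/2+1}$.
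\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A Gaussian kernel with a separate bandwidth for each coordinate lets a learning method resolve rough directions finely and smooth directions coarsely. Hang and Steinwart \cite{HS} quantified the gain for support vector machines (SVMs): the learning rate is governed by the harmonic mean of the directional orders of smoothness, rather than by the smallest of them.

The setting is nonparametric regression. We observe an i.i.d.\ sample $D=((x_1,y_1),\dots,(x_n,y_n))$ from a distribution $\PP$ on $X\times[-M,M]$ and wish to estimate $f^*(x):=\E(y\mid x)$. The quality of a function $f$ is measured by its excess risk
\[
\Ex(f):=\E\,(y-f(x))^2-\E\,(y-f^*(x))^2=\|f-f^*\|_{L_2(\PP_X)}^2 .
\]
Given $\lambda>0$ and a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H$, the SVM computes
\begin{equation}\label{eq:svm}
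f_D:=\argmin_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{j=1}^n(y_j-f(x_j))^2
\end{equation}
and predicts with $\clip{f_D}$, where $\clip f:=\max\{-M,\min\{f,M\}\}$ is the clipped version of $f$.

The analysis in \cite{HS} extends the isotropic one of \cite{ES}. It converts the covering number bound of \cite{BPD} into polynomial bounds on entropy numbers and inserts these into the oracle inequality of \cite[Chapter~7]{SC}. That inequality rests on Talagrand's inequality, peeling, symmetrization and chaining, and its constants have to be tracked as the entropy exponent tends to zero. Later work on Gaussian SVMs, such as \cite{HaSt,LSY}, also combines covering numbers with a localized oracle inequality.

The contribution of this paper is a proof that uses none of these tools. We integrate the elementary Chernoff bound for one function $f$ over all $f$. Since the objective in \eqref{eq:svm} is quadratic, the integral is a Gaussian one centered at $f_D$. Since clipping is monotone, $\clip{f_D}$ lies between $\clip{f_D+u}$ and $\clip{f_D-u}$ for every $u$, so the integral controls the risk of the SVM itself. The only cost is the normalizing determinant, which we bound using the exponential series.

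Several ingredients are known. Integrating an exponential inequality against a prior is the basic step of PAC-Bayesian analysis \cite{Catoni,Zhang}. Bounds consisting of an RKHS norm and a log-determinant come from online prediction with Gaussian mixtures \cite{KSF,ZV}. The closest statistical results are the bounds for Gaussian priors and fixed design in \cite{MVZ,Flynn}. Splitting the domain into boxes is standard for covering numbers \cite{BPD,SF} and has also been used for determinants \cite{JBG}, and the expansion of the kernel is that of \cite{SHS}. Our approximating function is, up to scaling, the one in \cite{ES,HS}; only its analysis is shortened. What is new, to our knowledge, is the passage from the Gaussian integral to the clipped SVM under random design, and the resulting proof of the rates.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} states the theorem and compares it with earlier results. Section~\ref{sec:error} formulates the three estimates behind it. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} concludes. The Appendix, which the proof does not use, concerns the assumption on the input distribution.

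\section{Preliminaries}\label{sec:prelim}

We assume throughout that $X:=\operatorname{supp}\PP_X\subset[-1,1]^d$. The Euclidean norm is denoted by $\|\cdot\|$, and $\widehat f$ is the unitary Fourier transform of $f$. For $\nu\in\mathbb N_0^d$ we use the multi-index notation $|\nu|$, $\nu!$ and $u^\nu$.

\subsection{Anisotropic Gaussian kernels and their RKHSs}

For bandwidths $\bg=(\gamma_1,\dots,\gamma_d)\in(0,\infty)^d$, let
\[
k_\bg(x,x'):=\exp\Bigl(-\sum_{i=1}^d\gamma_i^{-2}(x_i-x_i')^2\Bigr),
\qquad \Gamma:=\gamma_1\cdots\gamma_d .
\]
By the usual Fourier description \cite[Theorem~10.12]{Wendland}, the RKHS of $k_\bg$ on $\R^d$ consists of the continuous $f\in L_2(\R^d)$ whose squared norm
\begin{equation}\label{eq:norm}
\pi^{-d/2}\,\Gamma^{-1}\int_{\R^d}|\widehat f(\omega)|^2\exp\Bigl(\frac14\sum_{i=1}^d\gamma_i^2\omega_i^2\Bigr)\,d\omega
\end{equation}
is finite. The RKHS $H_\bg$ on $X$ consists of the restrictions of these functions, and the norm of an element is the least norm of an extension.

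\subsection{Anisotropic Besov spaces}

Let $S_{i,h}f(x):=f(x+he_i)$ be the shift along the $i$-th axis. For $\ba=(\alpha_1,\dots,\alpha_d)\in(0,\infty)^d$, put $r_i:=\lfloor\alpha_i\rfloor+1$.

\begin{definition}[Anisotropic Besov space]\label{def:besov}
Let $p\in[1,\infty]$. A function $f\in L_p(\R^d)$ belongs to $B^\ba_{p,\infty}(\R^d)$ if there is an $A<\infty$ such that, for all $i$ and all $h\in\R$, the $L_p$-norm of $(I-S_{i,h})^{r_i}f$ on every line parallel to the $i$-th axis is at most $A|h|^{\alpha_i}$.
\end{definition}

This is the definition used in \cite{HS}. The classical one takes the $L_p$-norm over $\R^d$ instead of over lines. Our proof covers both, because smoothness enters only through the translation invariant seminorm
\[
\|u\|_*:=\sup_{z\in\R^d}\|u(\cdot+z)\|_{L_2(\PP_X)} .
\]
If $\PP_X$ has a density $g\in L_q(\R^d)$ and $1/q+1/s=1$, then H\"older's inequality gives $\|u\|_*\le\|g\|_{L_q}^{1/2}\sup_z\|u\|_{L_{2s}(z+[-1,1]^d)}$. Under either definition, using Fubini's theorem for the first, every $f\in B^\ba_{2s,\infty}(\R^d)$ therefore satisfies
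\begin{equation}\label{eq:smooth}
\|(I-S_{i,h})^{r_i}f\|_*\le A_*|h|^{\alpha_i},\qquad h\in\R,\ 1\le i\le d,
\end{equation}
with $A_*:=2^{d/2}\|g\|_{L_q}^{1/2}A$.

\section{Main results}\label{sec:main}

\subsection{Convergence rates}

\begin{theorem}\label{thm:main}
Let $\PP$ be a distribution on $[-1,1]^d\times[-M,M]$ such that $\PP_X$ has a Lebesgue density in $L_q(\R^d)$, where $q,s\in[1,\infty]$ and $1/q+1/s=1$. Assume that the regression function has a version
$f^*\in L_2(\R^d)\cap L_\infty(\R^d)\cap B^\ba_{2s,\infty}(\R^d)$, and let
\[
\alpha_0:=\Bigl(\frac1d\sum_{i=1}^d\frac1{\alpha_i}\Bigr)^{-1}.
\]
Fix $c_1,c_{2,1},\dots,c_{2,d}>0$, and let $f_D$ be the solution of \eqref{eq:svm} for $H=H_\bg$ and
\[
\lambda=c_1n^{-1},\qquad \gamma_i=c_{2,i}\,n^{-\frac{\alpha_0}{\alpha_i(2\alpha_0+d)}},\quad 1\le i\le d .
\]
Then there is a constant $C$, independent of $n$ and $\tau$, such that for all $n\ge1$ and $\tau>0$,
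\begin{equation}\label{eq:rate}
\Ex(\clip{f_D})\le C\,(1+\log n)^{d/2+1}\,n^{-\frac{2\alpha_0}{2\alpha_0+d}}+\frac{C\tau}{n}
\end{equation}
with probability at least $1-e^{-\tau}$.
\end{theorem}

\subsection{Rate Analysis}

Theorem~\ref{thm:main} contains the main result of Hang and Steinwart \cite[Theorem~2]{HS}. The estimator and its parameters are the same. For $n\ge2$ and $\tau\ge1$, the right-hand side of \eqref{eq:rate} is at most a constant times
\[
\tau\,(\log n)^{d+1}\,n^{-\frac{2\alpha_0}{2\alpha_0+d}} .
\]
This is their bound, in which the dependence on $\tau$ is absorbed into the constant. (Their statement has to be read for $n\ge2$, since $\log1=0$.)

Our hypotheses are weaker. It is a standing assumption of \cite[Section~2]{HS} that $\PP_X$ has a density bounded away from $0$ and $\infty$, and such a density lies in every $L_q(\R^d)$. We need no lower bound on the density, no condition on $\partial X$, and no restriction to $\alpha_i\ge1$. The statement of \cite[Theorem~2]{HS} itself lists only conditions on the densities of the one-dimensional marginals of $\PP_X$. For a product measure these imply our condition. In general they do not suffice without the standing assumption, as the example in the Appendix shows.

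Short analyses of ridge regression are also available through leave-one-out arguments, see \cite{MR} for the well-specified case and \cite[Theorem~4]{MVZ} for the clipped estimator. They bound the expected risk, so that Markov's inequality yields confidence $1-e^{-\tau}$ only at the price of a factor $e^\tau$. In \eqref{eq:rate} the price is the additive term $C\tau/n$.

\section{Error Analysis}\label{sec:error}

\subsection{Bounding the Sample Error Term}

We measure the capacity of a kernel $k$ on $X$ by
\[
\Lambda_n(k,\lambda):=\sup_{x_1,\dots,x_n\in X}\log\det\Bigl(I+\frac{K}{n\lambda}\Bigr),
\qquad K:=\bigl(k(x_j,x_{j'})\bigr)_{j,j'=1}^n .
\]
This quantity is known as the maximum information gain; see \cite{JAT} for its order when the kernel is fixed. We need its dependence on the bandwidths.

\begin{proposition}\label{prop:det}
Let $n\ge1$, $\lambda>0$, $\bg\in(0,\infty)^d$ and $\ell:=\max\{1,\log(1/\lambda)\}$. Then
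\[
\Lambda_n(k_\bg,\lambda)\le\bigl((8d+4)\ell\bigr)^{d+1}\prod_{i=1}^d\Bigl\lceil\frac1{\gamma_i\sqrt\ell}\Bigr\rceil .
\]
\end{proposition}

The following oracle inequality is the core of the paper. It holds for every input distribution.

\begin{proposition}\label{prop:oracle}
Let $k$ be a continuous kernel on $X$ with RKHS $H$. Fix $\lambda>0$, $f_0\in H$ and $B\ge\max\{M,\|f_0\|_\infty\}$. Then, for every $\tau>0$, with probability at least $1-e^{-\tau}$,
\[
\Ex(\clip{f_D})\le4\lambda\|f_0\|_H^2+6\,\Ex(f_0)+\frac{64B^2}{n}\bigl(\Lambda_n(k,\lambda)+4\tau\bigr).
\]
\end{proposition}

\subsection{Bounding the Approximation Error Term}

It remains to supply $f_0$. Let $Z$ be a standard normal random variable and $b:=2^{r_1+\dots+r_d}$.

\begin{proposition}\label{prop:approx}
Let $f\in L_2(\R^d)$ be a bounded Borel function satisfying \eqref{eq:smooth}. For every $\bg\in(0,\infty)^d$ there is an $f_0\in H_\bg$ with
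\[
\|f_0\|_\infty\le b\|f\|_\infty,\qquad
\|f_0\|_{H_\bg}^2\le\frac{b^2}{\Gamma}\|f\|_{L_2(\R^d)}^2,\qquad
\|f_0-f\|_{L_2(\PP_X)}\le bA_*\sum_{i=1}^d\gamma_i^{\alpha_i}\,\E|Z|^{\alpha_i}.
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Put $a:=(2d+1)\ell$. Partition $[-1,1]^d$ into $\prod_i\lceil1/(\gamma_i\sqrt\ell)\rceil$ boxes whose $i$-th side has length at most $2\gamma_i\sqrt\ell$, and group the points $x_j$ by box. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). It thus suffices to show that each such block of $I+K/(n\lambda)$ has log-determinant at most $(4a)^{d+1}$.

Fix a box, move its center to the origin, and divide the $i$-th coordinate by $\gamma_i$. The points in the box become points $u_j$ with $\|u_j\|^2\le d\ell$, and the kernel becomes
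\[
e^{-\|u-u'\|^2}=\sum_{\nu\in\mathbb N_0^d}\phi_\nu(u)\phi_\nu(u'),
\qquad \phi_\nu(u):=\sqrt{2^{|\nu|}/\nu!}\;u^\nu e^{-\|u\|^2},
\]
by the series for $e^{2\langle u,u'\rangle}$. The same series gives $\sum_\nu2^{|\nu|}\phi_\nu(u)^2=e^{2\|u\|^2}$. Hence the block equals $I+\sum_\nu w_\nu w_\nu^\top$, where the vectors $w_\nu:=(n\lambda)^{-1/2}(\phi_\nu(u_j))_j$ satisfy $\|w_\nu\|^2\le\lambda^{-1}e^{2d\ell}2^{-|\nu|}\le e^a2^{-|\nu|}$.

Adding $ww^\top$ to a matrix $G\succeq I$ multiplies its determinant by $1+w^\top G^{-1}w\le1+\|w\|^2$. So the log-determinant of the block is at most
\[
\sum_{\nu}\log\bigl(1+e^a2^{-|\nu|}\bigr)
\le\sum_{|\nu|\le3a}2a+\sum_{|\nu|>3a}\Bigl(\frac{e^{1/3}}2\Bigr)^{|\nu|}
\le2a(4a)^d+4^d\le(4a)^{d+1},
\]
where we used $a\ge1$ and $e^{1/3}/2<3/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Put $\eta:=1/(32B^2)$, $\beta:=\eta n$ and $\Lambda:=\Lambda_n(k,\lambda)$. Let $\Ex_D(f)$ be the sample mean of $\xi_f:=(y-f(x))^2-(y-f^*(x))^2$. Then $f_D$ minimizes the quadratic functional $J$ with quadratic part $Q$, where
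\[
J(f):=\lambda\|f\|_H^2+\Ex_D(f),\qquad Q(u):=\lambda\|u\|_H^2+\frac1n\sum_{j=1}^nu(x_j)^2 .
\]

\emph{Step 1: a single function.}
If $|f|\le B$, then $|\xi_f|\le4B|f(x)-f^*(x)|\le8B^2$ almost surely. Thus $|\eta\xi_f|\le1$ and $\eta^2\E\xi_f^2\le\eta\Ex(f)/2$, while $\E\xi_f=\Ex(f)$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ and independence give
\begin{equation}\label{eq:mgf}
\E\,e^{-\beta\Ex_D(f)}\le e^{-\beta\Ex(f)/2},\qquad
\E\,e^{\beta\Ex_D(f)}\le e^{3\beta\Ex(f)/2}.
\end{equation}
For arbitrary $f\in H$, apply the first bound to $\clip f$ and use $\Ex_D(\clip f)\le\Ex_D(f)$. This yields
\begin{equation}\label{eq:F}
\E\,F(f)\le e^{-\beta\lambda\|f\|_H^2},\qquad\text{where}\quad
F(f):=\exp\Bigl(\frac\beta2\Ex(\clip f)-\beta J(f)\Bigr).
\end{equation}

\emph{Step 2: integration.}
The space $H$ is separable. Choose an orthonormal basis $v_1,v_2,\dots$ such that $f_0$ is a multiple of $v_1$, and let $f_m$ minimize $J$ on $H_m:=\operatorname{span}\{v_1,\dots,v_m\}$ for $m\ge1$. For $u\in H_m$ we have
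\[
J(f_m\pm u)=J(f_m)+Q(u),\qquad
\Ex(\clip{f_m})\le\Ex(\clip{f_m+u})+\Ex(\clip{f_m-u}).
\]
The inequality holds because, at every $x$, the value of $\clip{f_m}$ lies between those of $\clip{f_m+u}$ and $\clip{f_m-u}$, so one of these two is at least as far from $f^*(x)$. By the inequality of arithmetic and geometric means,
\[
\frac{F(f_m+u)+F(f_m-u)}2\ge\exp\Bigl(\frac\beta4\Ex(\clip{f_m})-\beta J(f_m)\Bigr)\,e^{-\beta Q(u)} .
\]
We integrate this over $u\in H_m\cong\R^m$ with respect to Lebesgue measure. The form $Q$ has the matrix $\lambda I+V^\top V/n$, where $V:=(v_i(x_j))_{j\le n,\,i\le m}$. Moreover $VV^\top\preceq K$, because $k(x,x')=\sum_iv_i(x)v_i(x')$. Therefore
\[
\frac{\int_{H_m}e^{-\beta Q(u)}\,du}{\int_{H_m}e^{-\beta\lambda\|u\|_H^2}\,du}
=\det\Bigl(I+\frac{V^\top V}{n\lambda}\Bigr)^{-1/2}
=\det\Bigl(I+\frac{VV^\top}{n\lambda}\Bigr)^{-1/2}\ge e^{-\Lambda/2}.
\]
Taking expectations and using Tonelli's theorem and \eqref{eq:F}, we obtain
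\begin{equation}\label{eq:key}
\E\exp\Bigl(\frac\beta4\Ex(\clip{f_m})-\beta J(f_m)\Bigr)
\le e^{\Lambda/2}\,\frac{\int_{H_m}\E F(f)\,df}{\int_{H_m}e^{-\beta\lambda\|f\|_H^2}\,df}\le e^{\Lambda/2}.
\end{equation}

\emph{Step 3: conclusion.}
Since $J(f_m)\le J(f_0)$, the second bound in \eqref{eq:mgf} gives $\E e^{\beta J(f_m)}\le\exp(\beta\lambda\|f_0\|_H^2+\frac32\beta\Ex(f_0))$. Combining this with \eqref{eq:key} by the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:final}
\E\exp\Bigl(\frac\beta8\Ex(\clip{f_m})\Bigr)
\le\exp\Bigl(\frac\beta8\bigl(4\lambda\|f_0\|_H^2+6\Ex(f_0)\bigr)+\frac\Lambda4\Bigr).
\end{equation}
As $J(f)=J(f_D)+Q(f-f_D)$ on $H$, the function $f_m$ is the best approximation to $f_D$ from $H_m$ in the norm $Q^{1/2}$, which is equivalent to $\|\cdot\|_H$. Hence $f_m\to f_D$ in $H$, and so uniformly on $X$. By Fatou's lemma, \eqref{eq:final} holds for $f_D$ too. Markov's inequality now gives the assertion, since $(2\Lambda+8\tau)/\beta=64B^2(\Lambda+4\tau)/n$.
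\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
On bounded Borel functions, define
\[
T_i:=I-\E\,(I-S_{i,\gamma_iZ})^{r_i}=\sum_{j=1}^{r_i}(-1)^{j+1}\binom{r_i}{j}\,\E\,S_{i,j\gamma_iZ},
\]
and set $f_0:=T_1\cdots T_df$. Thus $f_0$ is a linear combination, with coefficients of total modulus at most $b$, of convolutions of $f$ with centered product Gaussian densities whose $i$-th standard deviation is at least $\gamma_i$. It follows that $f_0$ is continuous, that $\|f_0\|_\infty\le b\|f\|_\infty$, and that $|\widehat{f_0}(\omega)|\le b\exp(-\frac12\sum_i\gamma_i^2\omega_i^2)|\widehat f(\omega)|$. The bound on $\|f_0\|_{H_\bg}$ is now immediate from \eqref{eq:norm}.

Since $\|\cdot\|_*$ is translation invariant, Minkowski's inequality gives $\|T_iu\|_*\le2^{r_i}\|u\|_*$. Together with \eqref{eq:smooth}, it also gives $\|(I-T_i)f\|_*\le A_*\gamma_i^{\alpha_i}\E|Z|^{\alpha_i}$. The last bound follows from the telescoping identity
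\[
f-f_0=\sum_{i=1}^dT_1\cdots T_{i-1}(I-T_i)f . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\varepsilon_n:=n^{-2\alpha_0/(2\alpha_0+d)}$, and let $C$ denote constants independent of $n$ and $\tau$. Since $\sum_i\alpha_0/\alpha_i=d$, the bandwidths satisfy
\[
\gamma_i^{2\alpha_i}\le C\varepsilon_n,\qquad (n\Gamma)^{-1}\le C\varepsilon_n .
\]
The function $f^*$ satisfies \eqref{eq:smooth}. As $\PP_X$ has a density, we may change $f^*$ on a Lebesgue null set to make it bounded and Borel. Proposition~\ref{prop:approx} then provides an $f_0\in H_\bg$ with
\[
\|f_0\|_\infty\le b\|f^*\|_\infty,\qquad \lambda\|f_0\|_{H_\bg}^2+\Ex(f_0)\le C\varepsilon_n .
\]
Next, $\ell=\max\{1,\log(n/c_1)\}\le C(1+\log n)$, so $\gamma_i\sqrt\ell$ is bounded in $n$ and $\lceil1/(\gamma_i\sqrt\ell)\rceil\le C/(\gamma_i\sqrt\ell)$. By Proposition~\ref{prop:det},
\[
\frac{\Lambda_n(k_\bg,\lambda)}n\le\frac{C\ell^{d/2+1}}{n\Gamma}\le C(1+\log n)^{d/2+1}\varepsilon_n .
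\]
Proposition~\ref{prop:oracle} with $B:=\max\{M,b\|f^*\|_\infty\}$ yields \eqref{eq:rate}.
\end{proof}

\section{Discussion and Conclusions}\label{sec:disc}

We have derived the learning rates of anisotropic Gaussian SVMs from a Gaussian integral, a determinant estimate and a convolution. The smaller logarithmic factor comes from choosing the boxes in Proposition~\ref{prop:det} wider than the bandwidths by a factor of order $\sqrt{\log n}$. We do not claim that the exponent $d/2+1$ is optimal.

If $f^*$ depends only on the coordinates in a set $I$ and satisfies our assumptions as a function on $\R^I$, then Theorem~\ref{thm:main} applies to the projected data, whose density is again in $L_q$. The SVM using these coordinates thus attains the rate of \cite[Theorem~3]{HS}, with logarithmic exponent $|I|/2+1$. Finally, the exact Gaussian integral relies on the least squares loss, whereas the theory in \cite{SC} covers many other losses.

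\section*{Appendix.}

We show that the rate can fail if only the one-dimensional marginals of $\PP_X$ are assumed to have bounded densities. Take $d=2$, $\ba=(1,1)$, $s=1$, $M=3$, $\lambda=1/n$ and $\gamma_1=\gamma_2=n^{-1/4}$. The rate in question is $n^{-1/2}$ up to logarithms. Let $\PP_X$ be the average of the uniform distributions on the unit disc and on the segment $\{(t,t):0\le t\le2/3\}$. Both of its marginals have bounded densities.

Choose a smooth, compactly supported $\psi:\R\to[0,1]$ that equals $1$ on $[-1,1]$, and let $y=f^*(x)$ with
\[
f^*(x):=\sum_{j\ge2}2^{-j/2}\,\psi(x_1)\,\psi\bigl(2^j(x_1-x_2)\bigr)\cos(2^j\pi x_1).
\]
This function has compact support and $|f^*|\le2$. On a line parallel to an axis, the $j$-th term is supported in an interval of length $O(2^{-j})$. Its $L_2$-norm there is $O(2^{-j})$, and that of its second derivative is $O(2^j)$. Second differences of $f^*$ with step $h$ therefore have $L_2$-norm $O(\sum_j\min\{2^{-j},h^22^j\})=O(|h|)$, so $f^*\in B^\ba_{2,\infty}(\R^2)$.

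Extend $f_D$ to $\R^2$ with least norm, and put $v(t):=f_D(t,t)$ and $w(t):=\sum_{j\ge2}2^{-j/2}\cos(2^j\pi t)$. Then $w(t)=f^*(t,t)$ on $[0,1]$. Let $n$ be large, let $h=2^{-m}\in(\frac12n^{-1/3},n^{-1/3}]$, and let $\Delta$ be the twelfth difference with step $h$. Comparison with the zero function in \eqref{eq:svm} gives $\|f_D\|_{H_\bg}\le M\sqrt n$. By Fourier inversion, the Cauchy--Schwarz inequality and \eqref{eq:norm},
\[
\|\Delta v\|_\infty\le h^{12}\|v^{(12)}\|_\infty\le C(h/\gamma_1)^{12}\sqrt n\le Cn^{-1/2}.
\]
The terms of $\Delta w$ are orthogonal in $L_2[0,1/2]$, and the one with $j=m$ is $2^{12}h^{1/2}\cos(2^m\pi t)$. Hence $\|\Delta(v-w)\|_{L_2[0,1/2]}\ge h^{1/2}$ for large $n$.

Since $w$ is uniformly continuous, we also have $|\Delta(v-w)|\le1$ for large $n$. Furthermore, $|w|\le M-1$ implies $\min\{1,|v-w|\}\le|\clip v-w|$. Consequently,
\[
|\Delta(v-w)(t)|\le\sum_{i=0}^{12}\binom{12}{i}\,|(\clip v-w)(t+ih)| .
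\]
Once $12h\le1/6$, this gives $\|\clip v-w\|_{L_2[0,2/3]}\ge2^{-12}h^{1/2}$. So there is a $c>0$ such that $\Ex(\clip{f_D})\ge c\,n^{-1/3}$ for all large $n$ and every sample $D$.

\end{document}
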